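\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\step}[2]{\medskip\noindent\textbf{#1:} \emph{#2}\par\smallskip}

\begin{document}

\title{Spherical Designs with Equal Voronoi Cells\\ and Balanced Needlet Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Needlet block thresholding groups cubature points by Voronoi cells, which are centred at cubature points and are assumed to contain the same number of them. We ask whether an exact equal-weight cubature formula of optimal order can have such blocks. We show that it can, in every dimension $d\geq 2$ and for any number and size of blocks. The main result is that for every $S\geq C_dt^d$ there is a well-separated spherical $t$-design of $S$ points whose Voronoi cells all have exactly the same area. This strengthens the theorems of Bondarenko, Radchenko and Viazovska. When the areas are equal, the first-order term of the cubature error disappears, and we obtain exactness by controlling the second moments of the cells.
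\end{abstract}

\section{Introduction}

Spherical needlets, introduced by Narcowich, Petrushev and Ward \cite{npw}, have become a standard tool in nonparametric statistics for directional data, see for instance \cite{bkmp}. Each resolution level of a needlet frame is indexed by the nodes of a cubature formula. In \cite{dur}, Durastanti adapted to this frame the block thresholding method of Hall, Kerkyacharian and Picard \cite{hkp}, using Voronoi cells as in \cite{bkmpBer}. Some of the nodes are selected as centres, and a block consists of the nodes in the cell of one centre. It is taken for granted there that all blocks can be given the same cardinality. Moreover, the deviation inequality for a block is stated for coefficients with a common variance, which means that the cubature weights are equal. The purpose of this paper is to decide whether cubature formulas with these properties exist.

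An equal-weight formula of degree $t$ on $\Sp^d$ is a \emph{spherical $t$-design}. Delsarte, Goethals and Seidel \cite{dgs} showed that it needs at least $c_dt^d$ nodes. Bondarenko, Radchenko and Viazovska proved that any number $N\geq C_dt^d$ of nodes suffices \cite{brv1}, and that the nodes can be kept $c_dN^{-1/d}$ apart \cite{brv2}. Well-separated designs containing prescribed points were recently obtained in \cite{nested}. These results control the areas of the Voronoi cells at best up to constant factors.

A second line of work concerns partitions. Partitions into regions of equal or prescribed measure and small diameter are constructed in \cite{fs}, \cite{gl} and \cite{voinov}, and convex ones in \cite{brv2}. Prescribed measures can be realized by weighted Voronoi diagrams \cite{aha}. Ordinary Voronoi diagrams with equal volumes in Euclidean domains are studied in \cite{pavone} and, numerically, in \cite{birgin}. In none of these works are the sites of the diagram required to integrate polynomials exactly. The same division is familiar in Cosmology: the HEALPix grid \cite{healpix} has pixels of equal area but only an approximate quadrature, while Gauss--Legendre grids are exact but have unequal weights.

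We will show that the two requirements can be met together. For every $S$ there is a well-separated set $X\subset\Sp^d$ of $S$ points such that
\[
\sigma(\V(x))=\frac1S\quad(x\in X),\qquad
\frac1S\sum_{x\in X}P(x)=\int P\,d\sigma\quad(\deg P\leq cS^{1/d}),
\]
where $\sigma$ is the normalized surface measure and $\V(x)$ is the Voronoi cell of $x$. We will then show that, for every $\ell$, the set $X$ extends to a well-separated design of optimal order with exactly $\ell$ nodes in each cell $\V(x)$.

The main difficulty is the following. In \cite{brv1} and \cite{brv2}, the nodes are pushed in the direction of $\nabla P$ until the cubature error of $P$ is positive, and a degree argument then gives a design. Among configurations with equal Voronoi cells, this first-order gain is not available. Let $w(y)$ be the tangent vector pointing from $y$ to its nearest node. This field is a gradient, and an integration by parts shows that the error is
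\[
\frac12\int\left(\nabla^2P(w,w)+|w|^2\Delta P\right)d\sigma
\]
up to third-order terms. We must therefore change the second moments of the cells without changing their areas. We do so by shifting the layers of a cubic lattice alternately forwards and backwards, which moves the points and leaves their cells in place. Each lattice point is replaced by a small cluster, whose shape is used to correct the areas exactly. One fixed point argument then solves the area equations and the design equations together.

The paper is organized as follows. Section \ref{sec:back} recalls Voronoi cells, designs and needlets. Section \ref{sec:blocks} defines balanced blocks, and Section \ref{sec:main} states the results. Section \ref{sec:aux} contains four lemmas, which are used in the proofs in Sections \ref{sec:proof1} and \ref{sec:proof2}. Section \ref{sec:concl} compares the results with earlier work.

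\section{Background results}\label{sec:back}

Throughout, $d\geq2$ and $\Sp^d$ is the unit sphere of $\mathbb{R}^{d+1}$. We write $\dist$ for the geodesic distance, $B_x(r)$ for the open geodesic ball and $[\cdot]$ for the integer part. The symbols $\nabla$, $\nabla^2$, $\Delta$ denote the spherical gradient, Hessian and Laplacian. Unless otherwise stated, the positive constants $c,C$, and those implicit in $O(\cdot)$ and $\approx$, depend only on $d$.

A finite set $X$ is \emph{$r$-separated} if its points are at mutual distance at least $r$. Its \emph{covering radius} is $\max_y\dist(y,X)$. A \emph{maximal $r$-net} is a maximal $r$-separated set. The Voronoi cell of $x\in X$ is
\[
\V(x)=\{y:\dist(y,x)<\dist(y,x')\text{ for all }x'\in X\setminus\{x\}\}.
\]
For a maximal $r$-net we have $B_x(r/2)\subset\V(x)\subset B_x(r)$.

Let $\mathcal{P}_t$ be the space of spherical polynomials of degree at most $t$ and mean zero, with the $L^2$ norm $\|\cdot\|$. The set $X$ is a $t$-design if and only if $\sum_{x\in X}P(x)=0$ for every $P\in\mathcal{P}_t$.

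Let $L_l(\langle x,y\rangle)$ be the kernel of the projection of $L^2(\sigma)$ onto the spherical harmonics of degree $l$. Fix $B>1$ and a smooth function $b$, supported in $[B^{-1},B]$, with $\sum_{j\geq0}b^2(u/B^j)=1$ for $u\geq1$. For each $j$, take a cubature formula which is exact up to degree $2B^{j+1}$, with nodes $\mathcal{Z}_j=\{\xi_{jk}\}$ and positive weights $\lambda_{jk}$. The needlets
\[
\psi_{jk}(x)=\sqrt{\lambda_{jk}}\sum_l b(l/B^j)L_l(\langle x,\xi_{jk}\rangle)
\]
form a tight frame for the functions of mean zero \cite{npw}.

Our proofs use two published results. The first is the localization of polynomial kernels, see \cite{bd}, \cite{npw} and \cite[Section 2.6]{dx}. For each integer $t\geq1$ there is a kernel $\mathcal{K}_t$ which reproduces the polynomials of degree at most $3t$ and satisfies
\begin{equation}\label{kernel}
|\mathcal{K}_t(x,y)|+t^{-1}|\nabla_x\mathcal{K}_t(x,y)|\leq Ct^d(1+t\dist(x,y))^{-d-1}.
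\end{equation}
The second is the form of Brouwer's theorem due to Hartman and Stampacchia \cite{hs}.

\medskip\noindent\textbf{(HS)} \emph{Let $\mathcal{Q}$ be a nonempty compact convex subset of a Euclidean space, and let $\mathcal{F}$ be a continuous map from $\mathcal{Q}$ into that space. Then some $z\in\mathcal{Q}$ minimizes the linear function $\langle\mathcal{F}(z),\cdot\rangle$ over $\mathcal{Q}$.}

\section{Balanced Blocks on the Sphere}\label{sec:blocks}

In the Gaussian white noise model with noise level $n^{-1/2}$, the empirical needlet coefficient $\widehat\beta_{jk}$ has variance
\[
\frac1n\|\psi_{jk}\|^2=\frac{\lambda_{jk}}n\sum_lb^2(l/B^j)L_l(1).
\]
The coefficients of a nontrivial level therefore have a common variance exactly when the weights are equal. The estimator of \cite{dur} keeps or discards together the coefficients whose nodes lie in one Voronoi cell, with the same threshold for every cell. This leads to the following definition.

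A set $\mathcal{Z}$ of $N=S\ell$ points has \emph{balanced blocks of size $\ell$} if there is a subset $X\subset\mathcal{Z}$ of $S$ points such that each Voronoi cell of $X$ contains exactly $\ell$ points of $\mathcal{Z}$. The cells are open, so no ties have to be broken.

\begin{remark}
Equal areas are forced as the blocks grow. Suppose that a fixed set $X$ gives balanced blocks for a sequence of $t$-designs with $t\to\infty$. The empirical measures of the designs converge weakly to $\sigma$, and the boundaries of the cells are null sets. Hence $\sigma(\V(x))=1/S$ for all $x\in X$.
\end{remark}

\begin{remark}
On the circle, regular polygons are optimal designs with equal cells. Transitive symmetry is of no help on $\Sp^2$. An orbit of a finite group with more than $120$ points lies in a set $\{x_3=\pm a\}$, in suitable coordinates. The polynomial $(x_3^2-a^2)^2$ shows that it is not a $4$-design.
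\end{remark}

\section{Designs of optimal order}\label{sec:main}

Our main result provides the centres of the blocks.

\begin{theorem}\label{main}
For every integer $S\geq1$ there is a set $X\subset\Sp^d$ of $S$ points such that:
\begin{enumerate}
\item[(i)] $\sigma(\V(x))=1/S$ for all $x\in X$;
\item[(ii)] $B_x(cS^{-1/d})\subset\V(x)\subset B_x(CS^{-1/d})$ for all $x\in X$;
\item[(iii)] $X$ is a spherical $t$-design for all $t\leq cS^{1/d}$.
\end{enumerate}
\end{theorem}

The second result fills the cells.

\begin{theorem}\label{fill}
Let $X$ be as in Theorem \ref{main}, let $\ell\geq1$ be an integer and put $N=S\ell$. There is a set $\mathcal{Z}\supset X$ of $N$ points, with exactly $\ell$ points in each Voronoi cell of $X$, which is a spherical $t$-design for all $t\leq cN^{1/d}$. It is $cN^{-1/d}$-separated and has covering radius at most $CN^{-1/d}$.
\end{theorem}

The degrees in both theorems are optimal up to the constant, by \cite{dgs}. The radii are optimal up to the constant by comparison of areas. In particular, blocks of the polynomial size proposed in \cite{dur} exist.

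\begin{corollary}
Let $B>1$ and $0<\eta<1/2$. There is a needlet frame in which level $j$ has $N_j\approx B^{dj}$ nodes, all of weight $1/N_j$, and has balanced blocks of size $\ell_j=[N_j^\eta]$ whose cells have equal areas. The implied constants depend on $d$, $B$ and $\eta$.
\end{corollary}

\begin{proof}
With $c\leq1$ as in Theorem \ref{fill}, put $M_j=(2B^{j+1}/c)^d$ and $\ell_j=[M_j^\eta]+1$. The interval $[\ell_j^{1/\eta},(\ell_j+1)^{1/\eta})$ has length at least $2\ell_j$, so it contains a multiple $N_j$ of $\ell_j$. Then $[N_j^\eta]=\ell_j$ and $M_j\leq N_j\leq3^{1/\eta}M_j$. Apply the theorems with $S=N_j/\ell_j$.
\end{proof}

\section{Auxiliary Results}\label{sec:aux}

We begin with a slowly varying majorant, in the spirit of Peetre's maximal function.

\begin{lemma}\label{majorant}
Let $Q\not\equiv0$ be a vector-valued polynomial of degree at most $3t$ on $\Sp^d$. There is a positive Lipschitz function $G=G_Q$, depending continuously on $Q$, such that $|Q|\leq G$, the gradients of $Q$, $G$ and $|Q|^2/G$ are bounded pointwise by $CtG$, and
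\begin{equation}\label{gain}
\int\frac{|Q|^2}G\,d\sigma\geq c\int G\,d\sigma.
\end{equation}
In particular, $G(x)\approx G(y)$ when $\dist(x,y)=O(1/t)$.
\end{lemma}

\begin{proof}
Put $G(x)=Ct^d\int(1+t\dist(x,y))^{-d-1}|Q(y)|\,d\sigma(y)$, with $C$ as in (\ref{kernel}). The reproducing property gives the bounds for $Q$ and its gradient. Differentiating under the integral gives $|\nabla G|\leq(d+1)tG$, and the bound for $|Q|^2/G$ follows. By Fubini's theorem, $\int G\leq C\int|Q|$. Together with $(\int|Q|)^2\leq\int G\cdot\int|Q|^2/G$, this proves (\ref{gain}).
\end{proof}

For $P\in\mathcal{P}_t\setminus\{0\}$, define
\[
A=\nabla^2P+(\Delta P)\Pi,
\]
where $\Pi$ is the projection onto the tangent space. We regard $A$ as a symmetric $(d+1)\times(d+1)$ matrix which annihilates the normal, and write $A(w,w)$ for its quadratic form. Its entries are polynomials of degree at most $t+2\leq3t$, and
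\begin{equation}\label{trace}
\tr A=(d+1)\Delta P.
\end{equation}
Thus $A\not\equiv0$, and $G_A$ is defined.

\begin{lemma}\label{second}
Let $X$ have covering radius at most $h\leq1/t$. For $y\in\V(x)$ put $w(y)=\exp_y^{-1}(x)$. Then, for $P\in\mathcal{P}_t\setminus\{0\}$,
\[
\sum_{x\in X}\sigma(\V(x))P(x)=\frac12\int A(w,w)\,d\sigma+O\Big(th^3\int G_A\,d\sigma\Big).
\]
\end{lemma}

\begin{proof}
By (\ref{trace}), $\nabla^2P=A-(\tr A)\Pi/(d+1)$. Hence the covariant derivative of $\nabla^2P$ is $O(tG_A)$. Taylor's formula along the geodesic from $y$ to $x$ gives
\[
P(x)=P(y)+\langle\nabla P(y),w\rangle+\tfrac12\nabla^2P(y)(w,w)+O(th^3G_A(y)).
\]
The function $|w|^2=\dist(\cdot,X)^2$ is Lipschitz on the whole sphere, and its gradient is $-2w$ almost everywhere. Therefore $\int\langle\nabla P,w\rangle=\frac12\int|w|^2\Delta P$. Integrating the expansion and using $\int P=0$, we obtain the claim.
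\end{proof}

A \emph{flow} on a finite set is an antisymmetric function $\Theta(p,q)$, and its divergence is $\dv\Theta(p)=\sum_q\Theta(p,q)$. The next lemma is the rounding along a tree used in \cite{fs} and \cite{gl}.

\begin{lemma}\label{round}
Let numbers $m_p\geq0$, with integer sum, be attached to the vertices of a finite connected graph. There are integers $k_p\geq[m_p]$ with the same sum, and a flow $\Theta$ supported on the edges, such that $|\Theta|\leq1$ and $m_p-k_p=\dv\Theta(p)$.
\end{lemma}

\begin{proof}
Take a rooted spanning tree, and let $M_p$ be the sum of $m_q$ over $p$ and its descendants. Put $k_p=[M_p]-\sum_q[M_q]$, where $q$ runs over the children of $p$. Let the flow from $p$ to its parent be $M_p-[M_p]$.
\end{proof}

The last lemma concerns the sphere $\Sp_R$ of large radius $R$. For $p\in\Sp_R$ write $v_p=\exp_p^{-1}$, and fix an isometry between the tangent space at $p$ and $\mathbb{R}^d$. As $R\to\infty$, on balls about $p$ of fixed radius, $v_p$ distorts lengths and areas by a factor $1+o(1)$, and
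\begin{equation}\label{flat}
v_p(x)=x-p+o(1),\qquad \dist(x,y)^2=|v_p(x)-v_p(y)|^2+o(1).
\end{equation}
Let $\mathcal{H}\subset\Sp_R$ be $\frac12$-separated, with covering radius at most $d$. For $p\in\mathcal{H}$ define the \emph{excess}
\[
E_p(x)=\dist(x,p)^2-\dist(x,\mathcal{H})^2\geq0.
\]
Two distinct points $p,q\in\mathcal{H}$ form a \emph{link} if $\dist(p,q)\leq4d$ and their midpoint $m$ satisfies
\[
\dist(m,q')^2\geq\dist(m,p)^2+\tfrac1{16}\qquad\text{for all }q'\in\mathcal{H}\setminus\{p,q\}.
\]
These are edges of the Gabriel graph \cite{gs}, with a margin.

\begin{lemma}\label{links}
There is a small $\gamma=\gamma(d)>0$ such that the following holds for large $R$.
\begin{enumerate}
\item[(a)] Any two points of $\mathcal{H}$ at distance at most $4d$ are joined by a path of at most $C$ links. In particular, the graph of links is connected.
\item[(b)] Let $\{p,q\}$ be a link. If $E_p(x)\leq\gamma$ and the angle between $v_p(x)$ and $v_p(q)$ is at most $\gamma$, then $E_{q'}(x)\geq1/32$ for all $q'\in\mathcal{H}\setminus\{p,q\}$.
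\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $\{p,q\}$ is not a link, and let $q'$ violate the definition. By (\ref{flat}) and the parallelogram law,
\[
\dist(p,q')^2+\dist(q',q)^2\leq\dist(p,q)^2+\tfrac18+o(1).
\]
Each term on the left is at least $1/4$, so each is at most $\dist(p,q)^2-1/10$. Repeat the argument for $\{p,q'\}$ and $\{q',q\}$. The recursion has depth at most $160d^2$.

(b) We have $\dist(x,p)\leq2d$, so we may assume $\dist(p,q')\leq4d$. We also have $\dist(x,p)^2\leq\dist(x,q)^2+\gamma$. With the condition on the angle, this places $v_p(x)$ within $O(\gamma)$ of the segment from $0$ to $v_p(m)$. In the chart $v_p$, the function $\dist(\cdot,q')^2-\dist(\cdot,p)^2$ is affine up to $o(1)$, with bounded slope. It is at least $1/16$ at both ends of the segment, so it is at least $1/32$ at $x$ if $\gamma$ is small.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{sec:proof1}

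For bounded $S$, take equally spaced points on a great circle. Their cells are congruent, and (ii) and (iii) hold after adjusting the constants. We may therefore assume that $S$ is large.

We choose positive parameters
\[
\tau,\quad\zeta,\quad\eps,\quad\nu,\quad\theta,\quad\delta,\quad L^{-1},\quad\kappa
\]
in this order, each sufficiently small in terms of $d$ and of its predecessors. \emph{In this Section the constants $c$, $C$ and $O(\cdot)$ do not depend on these parameters.} We work on the sphere $\Sp_R$ of area $S\nu$, write $|\cdot|$ for area and put $t=[\kappa R]$. We take $S$ so large that $t\geq1$ and all terms $o(1)$ below are smaller than $\kappa$. By scaling, Lemmas \ref{majorant} and \ref{second} hold on $\Sp_R$, with area in place of $\sigma$ and with $t/R\leq\kappa$ in place of $t$ in the bounds.

We will construct a $t$-design of $S$ points on $\Sp_R$ which is $c\delta\theta$-separated, has covering radius at most $2d$ and has all its Voronoi cells of area $\nu$. The parameters ultimately depend only on $d$, so rescaling then proves the theorem. Steps 1--3 define a family of configurations, Step 4 selects one of them, and Steps 5--8 verify its properties.

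\step{STEP 1}{The hubs}

Let $\mathbf{e}_1,\dots,\mathbf{e}_d$ be the standard basis of $\mathbb{R}^d$. Let $\mathcal{D}$ consist of the $d^2$ unit vectors $\mathbf{e}_i$ and $(\mathbf{e}_i\pm\mathbf{e}_j)/\sqrt2$, $i<j$. Every symmetric form $A$ on $\mathbb{R}^d$ satisfies
\begin{equation}\label{directions}
\sum_{\omega\in\mathcal{D}}A(\omega,\omega)=d\tr A,\qquad
\sum_{\omega\in\mathcal{D}}A(\omega,\omega)^2\geq c|A|^2.
\end{equation}
For each $\omega$, let $\Lambda_\omega$ be the lattice generated by an orthonormal basis containing $\omega$.

Call \emph{districts} the Voronoi cells $\Omega$ of a maximal $L$-net of $\Sp_R$. Let $x_\Omega$ be the centre of $\Omega$ and $v_\Omega$ the chart at $x_\Omega$. Cut $\Omega$ into $d^2$ sectors $\Omega_\omega$, $\omega\in\mathcal{D}$, of equal opening, according to the polar angle of the first two coordinates of $v_\Omega$. Each sector contains a ball of radius $cL$. It is bounded by at most $C$ great spheres, so the part of it within $20d$ of its boundary has area $O(L^{d-1})$.

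In each sector $\Omega_\omega$, take the points of $v_\Omega^{-1}(\Lambda_\omega)$ at distance at least $1$ from the boundary. Then add points of $\Sp_R$ one at a time, each at distance at least $d$ from all those already chosen, for as long as possible. The added points lie within $2d$ of the boundaries of the sectors. The resulting set $\mathcal{H}$ is $\frac12$-separated and has covering radius at most $d$. We call its elements \emph{hubs}, and we give each link an arbitrary orientation.

\step{STEP 2}{Moving the hubs}

In each sector fix a tent function $\varphi\geq0$, supported in a ball of radius $cL$ at distance $cL$ from the boundary. Normalize it so that
\begin{equation}\label{tent}
\sum_{p\in\mathcal{H}\cap\Omega_\omega}\varphi(p)^2=|\Omega|.
\end{equation}
Then $\varphi\leq C$, and $\varphi$ is $C/L$-Lipschitz.

Let $P\in\mathcal{P}_t$ with $\|P\|\leq1$. If $P\neq0$, let $A_\Omega$ and $G_\Omega$ be the values of $A$ and $G=G_A$ at $x_\Omega$, and put
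\begin{equation}\label{z}
z_{\Omega\omega}=1+\|P\|\,\frac{A_\Omega(\omega,\omega)}{G_\Omega}\in[0,2].
\end{equation}
For $P=0$ put $z_{\Omega\omega}=1$. These numbers are continuous in $P$. Move each lattice hub $p\in\Omega_\omega$ to the point $\tilde p$ given by
\begin{equation}\label{shift}
v_\Omega(\tilde p)=v_\Omega(p)+(-1)^{\langle v_\Omega(p),\omega\rangle}\,\zeta\sqrt{z_{\Omega\omega}}\,\varphi(p)\,\omega.
\end{equation}
For the other hubs put $\tilde p=p$. In all cases $y_p:=v_p(\tilde p)=O(\zeta)$.

Let $\tilde E_p$ be the excess of $\tilde p$ with respect to the moved set $\tilde{\mathcal{H}}$. We claim that
\begin{equation}\label{excess}
|\tilde E_p(x)-E_p(x)|\leq C\zeta E_p(x)+C/L\qquad\text{for }x\in B_p(3d).
\end{equation}
Consider first the points $p_k=k+(-1)^k\lambda$ of the real line, with $|\lambda|<1/2$. We have
\[
(x-p_{k+1})^2-(x-p_k)^2=2(1\pm2\lambda)\left(k+\tfrac12-x\right).
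\]
Thus their cells do not depend on $\lambda$. Each excess is a sum of absolute values of such terms, so it differs from its value at $\lambda=0$ by a relative amount at most $2|\lambda|$. In a product of subsets of the line, the excess is the sum of the one-dimensional excesses. The same bound therefore holds for a cubic lattice whose layers are shifted in this way.

If no hub within $4d$ of $x$ is moved, (\ref{excess}) is trivial. Otherwise the hubs near $x$ are the points of one lattice, and $\varphi$ is constant on them up to $O(1/L)$. The bound just proved and (\ref{flat}) then give (\ref{excess}).

\step{STEP 3}{The clusters}

Take a finite subset of the unit sphere of $\mathbb{R}^d$, in general position and sufficiently dense. Its convex hull is a simplicial polytope with $0$ in its interior, whose facets span cones $K_1,\dots,K_M$ of angular diameter less than $\gamma/4$. The polytope depends only on $d$. Let $H$ be its gauge, that is, the function which is linear on each $K_a$ and equals $1$ at the vertices. Then $H(v)\geq|v|$.

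For a link $e=(p,q)$ leaving $p$, let $J_e$ be linear on each cone, equal to $1$ at the vertices within angle $\gamma/2$ of $v_p(q)$, and equal to $0$ at the others. Then $J_e\geq0$. Moreover, $J_e=H$ within angle $\gamma/4$ of $v_p(q)$, and $J_e=0$ beyond angle $\gamma$. Given numbers $s_e\in[-s_0,s_0]$, put
\[
H_p=H+\sum_{e\text{ leaving }p}s_eJ_e,
\]
and let $u_{pa}$ be the gradient of $H_p$ on $K_a$.

When all $s_e$ vanish, $\langle u_{pa},v\rangle<H_p(v)$ at each vertex $v\notin K_a$. At most $C$ links leave $p$, so these inequalities persist for a small $s_0=s_0(d)$, which we now fix. By linearity on the cones, and decreasing $s_0$ if necessary,
\begin{equation}\label{convex}
0\leq H_p(v)-\langle u_{pa},v\rangle\leq C\dist(v,K_a),\qquad H_p(v)\geq|v|/2,
\end{equation}
and $|u_{pa}-u_{pa'}|\geq c$ for $a\neq a'$. Distances between vectors are Euclidean.

We next decide how many points each cone receives. Put
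\[
D_p^0(x)=E_p(x)-2\eps H(v_p(x)).
\]
Assign each $x$ to the hub within distance $3d$ which minimizes $D_p^0(x)$, breaking ties by a fixed order. Let $W_p^0$ be the set assigned to $p$, and let $U_{pa}^0=W_p^0\cap v_p^{-1}(K_a)$. These sets do not depend on $P$ or on the $s_e$. On $W_p^0$ we have $E_p=O(\eps)$, and $B_p(1/5)\subset W_p^0\subset B_p(2d)$.

Apply Lemma \ref{round} to the numbers $|W_p^0|/\nu$ and the graph of links. We obtain integers $k_p$ with sum $S$, and a flow $\Theta$ with $|\Theta|\leq1$, such that
\begin{equation}\label{kp}
|W_p^0|-\nu k_p=\nu\dv\Theta(p).
\end{equation}
The right side is $O(\nu)$. We can thus write $k_p=\sum_ak_{pa}$ with integers $k_{pa}$ satisfying
\begin{equation}\label{kpa}
\nu k_{pa}=|U_{pa}^0|+O(\nu).
\end{equation}
In particular $k_{pa}\approx1/\nu$.

For each pair $(p,a)$, take a number $r_{pa}\in[-\tau,\tau]$ and angles
\begin{equation}\label{angles}
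\alpha_{pai}\in[\theta,\pi/2]\quad(1\leq i\leq k_{pa}),\qquad\sum_i\alpha_{pai}=2\pi.
\end{equation}
Such angles exist, since $4\leq k_{pa}\leq2\pi/\theta$. In the plane of $\mathbf{e}_1,\mathbf{e}_2$, consider the polygon circumscribed about the unit circle whose sides touch it at the polar angles $\phi_i=\alpha_{pa1}+\dots+\alpha_{pai}$, with $\phi_0=0$. Let $n_{pai}$ be the vertex between $\phi_{i-1}$ and $\phi_i$. The vertices have norm at most $\sqrt2$ and are $c\theta$-separated. The vertex $n_{pai}$ maximizes $\langle\cdot,v\rangle$ whenever $v$ lies in the wedge $\Gamma_{pai}\subset\mathbb{R}^d$ where the first two coordinates have polar angle in $[\phi_{i-1},\phi_i]$.

Our configuration $X$ consists of the $S$ points
\[
x_{pai}=\exp_p(y_{pa}+\delta n_{pai}),\qquad y_{pa}=y_p+\eps(1+r_{pa})u_{pa}.
\]
For fixed $p$ the vectors $y_{pa}$ are $c\eps$-separated, and each $x_{pai}$ is within $O(\zeta)$ of $p$. Hence $X$ is $c\delta\theta$-separated and has covering radius at most $2d$. For $x\in B_p(3d)$ and $v=v_p(x)$, (\ref{flat}) gives
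\begin{align}
\dist(x,x_{pai})^2&=|v-y_{pa}|^2-2\delta\langle n_{pai},v-y_{pa}\rangle+O(\delta^2)\label{fine}\\
&=\dist(x,\tilde p)^2-2\eps(1+r_{pa})\langle u_{pa},v-y_p\rangle+O(\eps^2).\label{coarse}
\end{align}
Let $V_{pai}$ be the Voronoi cell of $x_{pai}$ in $X$, and put
\[
U_{pa}=\bigcup_iV_{pai},\qquad W_p=\bigcup_aU_{pa}.
\]
From now on, inclusions are understood up to null sets. We have $B_p(1/5)\subset W_p\subset B_p(2d)$.

\step{STEP 4}{The fixed point}

The flow
\[
\Phi(p,q)=|W_p\cap W_q^0|-|W_q\cap W_p^0|
\]
has divergence $|W_p|-|W_p^0|$, and it vanishes if $\dist(p,q)>4d$. For each pair of hubs at distance at most $4d$ which is not a link, fix a path as in Lemma \ref{links}(a) and reroute $\Phi(p,q)$ along it. Each link is used by at most $C$ paths. Adding $\nu\Theta$ and using (\ref{kp}), we obtain a flow $F$, supported on the links, with
\begin{equation}\label{F}
\dv F(p)=|W_p|-\nu k_p,\qquad F(e)=\Phi(e)+O(\Phi^*+\nu).
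\end{equation}
Here $\Phi^*$ is the maximum of $|\Phi|$ over the pairs which are not links.

The variables $(s,r,\alpha,P)$ range over a product of compact convex sets. The points of $X$ are distinct and depend continuously on these variables, so all the areas above are continuous. Apply (HS) to the map with the following components:
\begin{itemize}
\item $F(e)$ for the variable $s_e$;
\item $|U_{pa}|-\nu k_{pa}$ for the variable $r_{pa}$;
\item $|V_{pai}|$ for the variable $\alpha_{pai}$;
\item for the variable $P$, the element $\Psi\in\mathcal{P}_t$ such that $\langle\Psi,P'\rangle=\sum_{x\in X}P'(x)$ for all $P'\in\mathcal{P}_t$.
\end{itemize}
Fix the resulting point. Since the domain is a product, the minimizing property holds in each factor separately.

\step{STEP 5}{We have $|W_p|=\nu k_p$}

Put $D_p(x)=\min_{a,i}\dist(x,x_{pai})^2-\dist(x,\tilde{\mathcal{H}})^2$, so that $W_p$ is the set where $D_p$ is the smallest of these functions. By (\ref{convex}) and (\ref{coarse}),
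\[
D_p=\tilde E_p-2\eps H_p\circ v_p+O(\eps\tau)\qquad\text{on }B_p(3d).
\]
Comparing with a hub for which $\tilde E_q(x)=0$, we see that $\tilde E_p=O(\eps)$ on $W_p$. By (\ref{excess}), also $E_p=O(\eps)$ on $W_p$. Wherever $E_p=O(\eps)$, (\ref{excess}) gives $\tilde E_p=E_p+O(\eps\tau)$, and hence
\[
D_p=D_p^0-2\eps\sum_{e\text{ leaving }p}s_eJ_e\circ v_p+O(\eps\tau).
\]

Let $p\neq q$ be hubs at distance at most $4d$, and put $g=D_p^0-D_q^0$. Consider a point where both $E_p$ and $E_q$ are $O(\eps)$. By Lemma \ref{links}(b), a link leaving $p$ contributes to the last sum only if it ends at $q$, and the same holds with $p$ and $q$ exchanged. At such a point,
\begin{equation}\label{wall}
D_p-D_q=
\begin{cases}
g+O(\eps\tau)&\text{if $\{p,q\}$ is not a link},\\
g-2\eps s_eJ_e\circ v_p+O(\eps\tau)&\text{if $e=(p,q)$ is a link leaving $p$}.
\end{cases}
\end{equation}
This applies on $W_p\cap W_q^0$, where $D_p-D_q\leq0\leq g$, and on $W_q\cap W_p^0$, where the inequalities are reversed.

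In the chart $v_p$ we have
\[
g=2\langle v-\tfrac12v_p(q),v_p(q)\rangle+\eps g_1(v)+o(1),
\]
where $g_1$ is bounded by $C$ and is $C$-Lipschitz. Apart from the term $o(1)$, $g$ thus increases with slope between $c$ and $C$ along the lines parallel to $v_p(q)$. By Fubini's theorem,
\[
|\{x\in B_p(2d):|g(x)|\leq u\}|\leq Cu\qquad\text{for }u\geq\eps\tau.
\]
With (\ref{wall}), this yields
\begin{equation}\label{small}
\Phi^*=O(\eps\tau),\qquad|W_p^0\setminus W_p|=O(\eps).
\end{equation}

Now let $e=(p,q)$ be a link with $s_e=s_0$. Since $J_e\geq0$, (\ref{wall}) shows that $|g|\leq C\eps\tau$ on $W_q\cap W_p^0$. This set therefore has area $O(\eps\tau)$. On a ball of radius $c$ about the midpoint of $e$, we have $J_e\circ v_p\geq1/8$, and all other hubs have excess at least $1/32$. Consider the part of this ball where $0<g<\eps s_0/8$. There $E_p$ and $E_q$ are $O(\eps)$, and (\ref{wall}) gives $D_p<D_q$. This part is thus contained in $W_p\cap W_q^0$, and its area is at least $c\eps$, again by Fubini's theorem. By (\ref{F}) and (\ref{small}),
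\[
F(e)\geq c\eps-C\eps\tau-C\nu>0.
\]
In the same way, $s_e=-s_0$ implies $F(e)<0$.

The minimizing property says that $F(e)>0$ forces $s_e=-s_0$, and that $F(e)<0$ forces $s_e=s_0$. Hence $F=0$, and (\ref{F}) gives $|W_p|=\nu k_p$.

\step{STEP 6}{We have $|U_{pa}|=\nu k_{pa}$}

We use the monotonicity familiar from Alexandrov's theorem on polyhedra with prescribed vertex curvatures \cite{alex}: pushing some vertices outwards enlarges the union of their normal cones.

Fix $p$. By Step 5, the numbers $|U_{pa}|-\nu k_{pa}$ have sum zero. Suppose that they are not all zero. By the minimizing property, some $r_{pa}$ equals $\tau$ and another equals $-\tau$. The values $r_{pa}$ then leave a gap of length at least $2\tau/M$. Let $I$ be the set of indices above the gap, and put $K_I=\bigcup_{a\in I}K_a$. For $a\in I$ we have $r_{pa}>-\tau$, and so $|U_{pa}|\leq\nu k_{pa}$. By (\ref{kpa}),
\begin{equation}\label{upper}
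\sum_{a\in I}|U_{pa}|\leq\sum_{a\in I}|U_{pa}^0|+C\nu.
\end{equation}

On the other hand, (\ref{convex}) and $y_p=O(\zeta)$ give
\begin{multline*}
\max_{a\in I}(1+r_{pa})\langle u_{pa},v-y_p\rangle-\max_{a\notin I}(1+r_{pa})\langle u_{pa},v-y_p\rangle\\
\geq\frac\tau M|v|-C\dist(v,K_I)-C\zeta.
\end{multline*}
By (\ref{coarse}), the set $\bigcup_{a\in I}U_{pa}$ therefore contains every $x\in W_p$ for which $v=v_p(x)$ satisfies
\begin{equation}\label{cone}
\dist(v,K_I)\leq c\tau|v|,\qquad|v|\geq C\zeta/\tau.
\end{equation}
By (\ref{small}), this includes all of $\bigcup_{a\in I}U_{pa}^0$, except for an area $O(\eps+(\zeta/\tau)^d)$.

Since $d\geq2$, the unit sphere of $\mathbb{R}^d$ is connected. Hence $K_I$ shares a unit vector $u$ with some cone $K_{a'}$, $a'\notin I$. At distance a small multiple of $\tau$ from $u/8$, the interior of $K_{a'}$ contains a ball of radius $c\tau$ on which (\ref{cone}) holds and $|v|<1/5$. This ball is disjoint from $K_I$. Consequently
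\[
\sum_{a\in I}|U_{pa}|\geq\sum_{a\in I}|U_{pa}^0|+c\tau^d-C\eps-C(\zeta/\tau)^d,
\]
which contradicts (\ref{upper}).

\step{STEP 7}{We have $|V_{pai}|=\nu$}

Fix $(p,a)$. Remove from $B_p(2d)$ the slabs
\[
|\langle n_{pai}-n_{pai'},v_p(x)-y_{pa}\rangle|\leq C\delta\qquad(i\neq i').
\]
Their total area is $O(\delta\theta^{-1}\nu^{-2})$, which is less than $\nu/2$. By (\ref{fine}), outside the slabs $V_{pai}$ coincides with $U_{pa}\cap v_p^{-1}(y_{pa}+\Gamma_{pai})$. The set $v_p(U_{pa})$ contains the ball of radius $c\eps$ about $y_{pa}$ and has bounded diameter. It follows that
\begin{align*}
\alpha_{pai}=\theta&\ \Longrightarrow\ |V_{pai}|\leq C\theta+\nu/2<\nu,\\
\alpha_{pai}=\pi/2&\ \Longrightarrow\ |V_{pai}|\geq c\eps^d-\nu/2>\nu.
\end{align*}
By Step 6, the mean of $|V_{pai}|$ over $i$ is $\nu$. If these areas are not all equal, then $|V_{pai}|>\nu>|V_{pai'}|$ for some $i,i'$. Thus $\alpha_{pai}>\theta$ and $\alpha_{pai'}<\pi/2$. Transferring a small amount from $\alpha_{pai}$ to $\alpha_{pai'}$ preserves (\ref{angles}) and decreases the linear function in (HS), which is impossible. All the cells therefore have area $\nu$.

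\step{STEP 8}{The set $X$ is a $t$-design}

We must show that $\Psi=0$. Otherwise the minimizing property gives $P=-\Psi/\|\Psi\|$, so that
\begin{equation}\label{negative}
\|P\|=1,\qquad\sum_{x\in X}P(x)<0.
\end{equation}
By Step 7 and Lemma \ref{second},
\begin{equation}\label{error}
\nu\sum_{x\in X}P(x)=\frac12\int A(w,w)+O\Big(\kappa\int G\Big).
\end{equation}

We evaluate the integral over one district $\Omega$. Everywhere $|w|\leq2d$. By Lemma \ref{majorant}, each of $A$, $G$ and $|A|^2/G$ varies over $\Omega$ by at most $CL\kappa G_\Omega\leq\eps G_\Omega$.

Consider the hubs $p\in\Omega_\omega$ at distance at least $10d$ from the boundary of their sector. In the chart $v_\Omega$, take the unit cubes of $\Lambda_\omega$ centred at them. As $\omega$ varies, these cubes fill $\Omega$ up to a relative area $O(1/L)$. If $x$ lies in the cube of $p$, at distance at least $C\eps$ from its boundary, then the excess of every other hub $q$ is too large for $x$ to lie in $W_q$. Hence $x\in W_p$, and
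\[
w(x)=v_\Omega(\tilde p)-v_\Omega(x)+O(\eps).
\]
The uniform distribution on a unit cube has covariance $\frac1{12}$ times the identity, whatever the orientation of the cube. By (\ref{shift}), the integral of $A(w,w)$ over the cube of $p$ is therefore
\[
\tfrac1{12}\tr A_\Omega+\zeta^2z_{\Omega\omega}\varphi(p)^2A_\Omega(\omega,\omega)+O(\eps G_\Omega).
\]
We sum over the cubes, using (\ref{tent}), and then apply (\ref{z}) and (\ref{directions}):
\begin{align*}
\int_\Omega A(w,w)&=|\Omega|\Big(\tfrac1{12}\tr A_\Omega+\zeta^2\sum_{\omega\in\mathcal{D}}z_{\Omega\omega}A_\Omega(\omega,\omega)+O(\eps G_\Omega)\Big)\\
&\geq\int_\Omega\Big(\big(\tfrac1{12}+d\zeta^2\big)\tr A+c\zeta^2\frac{|A|^2}G-C\eps G\Big).
\end{align*}
The coefficient of $\tr A$ is the same in all districts, and $\int\tr A=0$ by (\ref{trace}). Summing over $\Omega$, we deduce from (\ref{gain}) and (\ref{error}) that
\[
\nu\sum_{x\in X}P(x)\geq(c\zeta^2-C\eps)\int G>0.
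\]
This contradicts (\ref{negative}), and Theorem \ref{main} is proved.\ \rule{0.5em}{0.5em}

\section{Proof of Theorem \ref{fill}}\label{sec:proof2}

We return to the unit sphere. For $\ell=1$ take $\mathcal{Z}=X$, so let $\ell\geq2$. The new points do not affect the cells of $X$, and we can move them along $\nabla P$ as in \cite{brv1}, provided that they stay in their cells.

Put $h=N^{-1/d}$ and $t=[K^{-2}h^{-1}]$, where $K$ is a large constant to be chosen. In each of the two cases below we construct an initial set $Y\supset X$ of $N$ points, with $\ell$ points in each cell. It will be $ch$-separated and have covering radius at most $Ch$, with constants independent of $K$. If $t=0$, we take $\mathcal{Z}=Y$. Assume then that $t\geq1$.

Let $\Sigma$ be the union of $X$ and the boundaries of its cells. Given $0<r\leq1/t$, put $\chi=\min(1,\dist(\cdot,\Sigma)/r)$. For $P\in\mathcal{P}_t$ with $0<\|P\|\leq1$, let $G=G_{\nabla P}$ and
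\[
T_P(y)=\exp_y\Big(c_0r\|P\|\chi(y)\frac{\nabla P(y)}{G(y)}\Big).
\]
Let $T_0$ be the identity, so that $T_P$ is continuous in $P$. By Lemma \ref{majorant}, the field $r\chi\nabla P/G$ is $C$-Lipschitz and has norm at most $\min(r,\dist(\cdot,\Sigma))$. For a small $c_0=c_0(d)$, the map $T_P$ thus fixes $X$, sends each cell into itself, moves points by at most $r$ and changes chordal distances by at most a factor $2$.

We will have $r\leq Kh$, so it suffices to find $P$ for which $T_P(Y)$ is a $t$-design. By (HS), used as in Step 8, such a $P$ exists if
\begin{equation}\label{goal}
\sum_{y\in Y}P(T_Py)>0\qquad\text{whenever }\|P\|=1.
\end{equation}

Fix $P$ with $\|P\|=1$, and write $\mathcal{G}=\int G\,d\sigma$. Let $Y'$ be any $ch$-separated set with covering radius at most $Ch$. Its Voronoi cells have measure $\approx1/N$. Comparing sums with integrals over these cells, Lemma \ref{majorant} gives, for large $K$,
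\begin{equation}\label{sampling}
\frac1N\sum_{y\in Y'}G(y)\leq C\mathcal{G},\qquad\frac1N\sum_{y\in Y'}\frac{|\nabla P(y)|^2}{G(y)}\geq c\mathcal{G}.
\end{equation}
By Taylor's formula and the first of these bounds,
\begin{equation}\label{taylor}
\frac1N\sum_{y\in Y}P(T_Py)\geq\frac1N\sum_{y\in Y}P(y)+\frac{c_0r}N\sum_{y\in Y}\chi(y)\frac{|\nabla P(y)|^2}{G(y)}-Cr^2t\,\mathcal{G}.
\end{equation}

\step{CASE I}{Large blocks}

We first observe that, for $q\in\V(x)$ and $\rho\leq S^{-1/d}$, the set $B_q(\rho)\cap\V(x)$ contains a ball of radius $c\rho$. Indeed, $\V(x)$ is defined by inequalities $\langle\cdot,n\rangle>0$, with unit vectors $n$ satisfying $\langle x,n\rangle\geq cS^{-1/d}$. As centre of the ball we can take the normalization of $(1-\lambda)q+\lambda x$, with $\lambda=c\rho S^{1/d}$.

Let $\rho=C_0h$, where $C_0=C_0(d)$ is large, and suppose that $\ell\geq C_0^d$. In each cell $\V(x)$ take a maximal $\rho$-separated subset containing $x$. Split the cell into pieces $O_q$ according to the nearest point $q$ of this subset. By the observation above, $1\leq N\sigma(O_q)\leq C$.

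Join two points of the subset if their distance is at most $3\rho$. This graph has bounded degrees, and it is connected because $\V(x)$ is. By Theorem \ref{main}(i), the numbers $N\sigma(O_q)$ have sum $\ell$. Lemma \ref{round} rounds them to integers $1\leq k_q\leq C$ with sum $\ell$. Place $k_q$ points in $B_q(\rho/4)\cap\V(x)$, at distance at least $ch$ from each other and from the boundary of the cell. When $q=x$, let one of them be $x$. This defines $Y$.

Summing over all the cells, we have
\[
\frac1N\sum_{y\in Y}P(y)=\frac1N\sum_q\big(k_q-N\sigma(O_q)\big)P(q)+O(h\mathcal{G}).
\]
By Lemma \ref{round} and summation by parts, the sum over $q$ is bounded in absolute value by the sum of $|P(q)-P(q')|\leq ChG(q)$ over the edges. The first term on the right of (\ref{taylor}) is therefore $O(h\mathcal{G})$.

Now take $r=Kh$, and suppose that $\ell\geq K^{2d}$. Then $K^2h\leq\min(1/t,S^{-1/d})$. On a ball of radius $K^2h$, the function $G$ varies by a bounded factor. Near such a ball, $\Sigma$ is contained in a bounded number of great spheres, by Theorem \ref{main}(ii). The $2r$-neighbourhood of $\Sigma$ thus occupies a fraction $O(1/K)$ of the ball. Since $Y$ is separated,
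\[
\frac1N\sum_{y\in Y:\,\chi(y)<1}G(y)\leq C\int_{\dist(\cdot,\Sigma)\leq2r}G\,d\sigma\leq\frac CK\,\mathcal{G}.
\]
Using (\ref{sampling}) with $Y'=Y$, and $r^2t\leq h$, we see that the right side of (\ref{taylor}) is at least $(cK-C)h\mathcal{G}$. This proves (\ref{goal}) for a large $K=K(d)$, and hence the theorem for all $\ell\geq\ell_0(d)$.

\step{CASE II}{Small blocks}

Let $2\leq\ell<\ell_0$, so that $h\approx S^{-1/d}$. We choose $K$ anew, so large in particular that $X$ is a $t$-design. Take $r=ch$ such that $2\ell r\leq1$ and $B_x(2\ell r)\subset\V(x)$ for all $x\in X$.

Group the points of $X$ according to a nearest point of a maximal $Kh$-net. Within each group arrange them in pairs, leaving at most one unpaired. Since $d\geq2$, for each pair $\{x,x'\}$ there is a unit vector $n$ orthogonal to both points. Put $n_x=n$ and $n_{x'}=-n$. At an unpaired point, let $n_x$ be any unit tangent vector. Define
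\[
Y=\{\exp_x(irn_x):x\in X,\ 0\leq i<\ell\}.
\]

A pair contributes at most $|\nabla P(x)-\nabla P(x')|\leq CKhtG(x)$ to the sum $\sum_x\langle\nabla P(x),n_x\rangle$. The unpaired points contribute at most $C(Kh)^{-d}\mathcal{G}$ altogether. Since $\sum_{x\in X}P(x)=0$, Taylor's formula gives
\[
\Big|\frac1N\sum_{y\in Y}P(y)\Big|\leq Ch\,(Kht+K^{-d}+ht)\,\mathcal{G}\leq\frac CK\,h\mathcal{G}.
\]
On $Y'=Y\setminus X$ we have $\chi=1$, and (\ref{sampling}) applies to this set. The right side of (\ref{taylor}) is thus at least $(c-C/K)h\mathcal{G}$. For large $K$ this proves (\ref{goal}), and Theorem \ref{fill} follows.\ \rule{0.5em}{0.5em}

\section{Conclusions}\label{sec:concl}

The closest earlier results are those of \cite{brv1} and \cite{brv2}, from which we took the idea of moving the nodes according to a polynomial and concluding by a topological argument. In \cite{brv2}, each node lies in one region of an equal-area partition which is fixed in advance. Theorem \ref{main} keeps the same orders for the degree and the separation, and makes the partition the Voronoi diagram of the nodes themselves. It thus solves $S-1$ independent area equations together with about $t^d$ design equations. In particular, the rule which weights each node by the area of its Voronoi cell can be exact up to the optimal order. Compared with \cite{nested}, Theorem \ref{fill} starts from a special set of prescribed points, but it also fixes the number of nodes nearest to each of them.

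For the procedure of \cite{dur}, the results show that exact reconstruction, a common noise variance and Voronoi blocks of equal cardinality and area are compatible, with a number of needlets of the optimal order. They concern the existence of the frame and of its blocks, and do not depend on the risk bounds stated there.

The proof is not constructive, and its constants are poor, because the points form tight clusters. In particular, the ratio of the two radii in Theorem \ref{main}(ii) is far larger than the ratio $2$ of the maximal nets recalled in \cite{dur}. We do not know whether $X$ can be a maximal net. We have also not required the designs of different resolution levels to be nested, which the needlet construction does not need.

\end{document}
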